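# A Short Proof of Solodov's Theorem on Incremental Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov proved in 1998 that a bounded run of the incremental gradient algorithm, with stepsizes tending to a positive limit, has an accumulation point at which the gradient norm is at most a constant times that limit. If the objective values converge, all accumulation points satisfy the bound. We obtain both assertions from one application of the mean value theorem, at an accumulation point where the objective is smallest. The proof uses no descent lemma, no summation over iterations and no case distinction. It gives an explicit constant and requires no upper bound on the stepsizes.

**Keywords:** incremental gradient methods, nonvanishing stepsizes, approximate stationarity, accumulation points, mean value theorem

## 1. Introduction

Let $f_1,\dots,f_K:\mathbb R^n\to\mathbb R$ be continuously differentiable. This note concerns the finite-sum problem

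$$\min_{x\in\mathbb R^n} f(x):=\sum_{j=1}^K f_j(x) \tag{1.1}$$

and the incremental gradient algorithm for solving it.

**Algorithm 1.1 (IGA).** *Given $x^0\in\mathbb R^n$ and stepsizes $\eta_i>0$, set $x^{i+1}=T(x^i,\eta_i)$, where $T(x,\eta):=z^{K+1}$ is the last point of the pass*

$$z^1=x,\qquad z^{j+1}=z^j-\eta\nabla f_j(z^j),\quad j=1,\dots,K.$$

*Thus*

$$T(x,\eta)=x-\eta\,g(x,\eta),\qquad g(x,\eta):=\sum_{j=1}^K\nabla f_j(z^j).$$

When $\eta_i\to\bar\eta>0$, the iterates need not approach a stationary point [4]. The main theorem of Solodov [9, Theorem 2.2] describes what happens instead. It assumes that the points of all passes lie in a bounded set $D$, on which $\nabla f$ and the $\nabla f_j$ are $L$-Lipschitz and $\|\nabla f_j\|\le M$. It also assumes that $\eta_i\in(\theta,2/L-\theta)$ for some $\theta\in(0,1/L]$. The conclusion is that some accumulation point $\bar x$ satisfies

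$$\|\nabla f(\bar x)\|\le C\bar\eta \tag{1.2}$$

with $C$ independent of $\bar\eta$, and that every accumulation point does so if $\{f(x^i)\}$ converges.

The proof in [9] bounds $g(x,\eta)-\nabla f(x)$ by an induction along the pass. It then applies the descent lemma (the quadratic upper bound for a function with Lipschitz gradient), sums over iterations, and solves a quadratic inequality for $\|\nabla f(\bar x)\|$. Its use of the descent lemma presupposes that $D$ contains the segments joining consecutive iterates, as a convex $D$ does. We state this condition explicitly. Remark 2.2 and Example 2.1 settle what holds without it.

The simplest earlier route to (1.2) that we know comes from the analysis of shuffling methods by Nguyen et al. [7], Mishchenko, Khaled and Richtárik [5], and Pauwels [8]. In the present setting it runs as follows. The induction is replaced by a bound on the length of a pass. The descent lemma and the polarization identity then give, for $\eta\le1/L$,

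$$f(T(x,\eta))\le f(x)-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2\|g(x,\eta)-\nabla f(x)\|^2. \tag{1.3}$$

Summing (1.3) and extracting a subsequence proves the first assertion. Taking limits in (1.3) proves the second. Larger stepsizes are treated by a separate estimate.

Both routes measure how much $f$ decreases in each pass. We keep the standard bound on the length of a pass (see, e.g., [6, 8]) and replace the remaining steps by a sign argument. At an accumulation point with the least value of $f$, the limiting step cannot decrease $f$, because it ends at another accumulation point. Somewhere along that step, therefore, $\langle\nabla f,g\rangle\le0$. But $\nabla f$ and $g$ are within $O(\bar\eta)$ of each other along the whole step, so both are $O(\bar\eta)$.

The ingredients are classical. Studying a merit function on the set of accumulation points, and using the invariance of that set, goes back to Zangwill [11] and LaSalle [3]. Deducing descent from the gradients along an entire step is the idea behind Goldstein's method [2]. Limit sets of perturbed gradient methods are studied by Solodov and Zavriev [10] and by Bolte et al. [1], whose Lemma 4 contains a continuous-time counterpart of our sign argument. The view of IGA as a perturbed gradient method is taken from [9]. Our contribution is the combination of these ideas into the proof below, which we have not seen elsewhere.

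Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $[a,b]$ is the closed segment with ends $a$ and $b$. The notation $\psi\in C^1_L(D)$ means that $\nabla\psi$ is $L$-Lipschitz on $D$. Apart from compactness, our only tool is the mean value theorem.

**Lemma 1.1 (mean value theorem).** *If $\psi:\mathbb R^n\to\mathbb R$ is differentiable and $a,b\in\mathbb R^n$, then $\psi(a)-\psi(b)=\langle\nabla\psi(y),a-b\rangle$ for some $y\in[a,b]$.*

## 2. Convergence analysis

The proof consists of Proposition 2.1 and Theorem 2.1. The proposition compares the direction of a pass with the gradient at every point of the resulting step.

**Proposition 2.1.** *Suppose that $f_j\in C^1_L(D)$ and $\|\nabla f_j\|\le M$ on $D$ for $j=1,\dots,K$. If $D$ contains $z^1,\dots,z^K$ and $[x,T(x,\eta)]$, then*

$$\|\nabla f(y)-g(x,\eta)\|\le K^2LM\eta\qquad\text{for all }y\in[x,T(x,\eta)].$$

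**Proof:** The pass consists of $K$ moves, each of length at most $M\eta$. So the closed ball of radius $KM\eta$ about any $z^j$ contains $x$ and $T(x,\eta)$, and hence $y$. Therefore

$$\|\nabla f(y)-g(x,\eta)\|\le\sum_{j=1}^K\|\nabla f_j(y)-\nabla f_j(z^j)\|\le K\cdot L\cdot KM\eta.\qquad\square$$

An estimate of this form is all that we need to know about the algorithm.

**Theorem 2.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. Let $\{x^i\}$ be a bounded sequence with $x^{i+1}=x^i-\eta_ig^i$, where $\eta_i\to\bar\eta>0$ and*

$$\|\nabla f(y)-g^i\|\le B\eta_i\qquad\text{for all }y\in[x^i,x^{i+1}]. \tag{2.1}$$

*If $\bar x$ minimizes $f$ over the set of accumulation points of $\{x^i\}$, then $\|\nabla f(\bar x)\|\le2B\bar\eta$.*

**Proof:** Choose a subsequence along which $x^i\to\bar x$ and $x^{i+1}$ also converges, say to $\hat x$. Along it, $g^i\to g:=(\bar x-\hat x)/\bar\eta$. Passing to the limit in (2.1) at the points $(1-t)x^i+tx^{i+1}$, for each fixed $t\in[0,1]$, gives

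$$\|\nabla f(y)-g\|\le B\bar\eta\qquad\text{for all }y\in[\bar x,\hat x]. \tag{2.2}$$

Since $\hat x$ is an accumulation point, $f(\bar x)\le f(\hat x)$. By Lemma 1.1, $\langle\nabla f(y),g\rangle\le0$ for some $y\in[\bar x,\hat x]$. For this $y$,

$$\|g\|^2\le\langle g-\nabla f(y),g\rangle\le B\bar\eta\,\|g\|.$$

Thus $\|g\|\le B\bar\eta$, and (2.2) at $y=\bar x$ gives $\|\nabla f(\bar x)\|\le2B\bar\eta$. $\square$

*Remark 2.1.* Theorem 2.1 also covers the perturbed gradient methods of [9, Theorem 2.1]. There $f\in C^1_L(D)$, $\eta_i<2/L$, and $g^i=\nabla f(x^i)-\eta_i\delta^i$ with $\|\delta^i\|\le B_0$. Put $G:=\sup_D\|\nabla f\|$, which is finite because $D$ is bounded. For $y\in[x^i,x^{i+1}]\subset D$,

$$\|\nabla f(y)-g^i\|\le L\eta_i(G+\eta_iB_0)+\eta_iB_0\le(LG+3B_0)\eta_i,$$

so (2.1) holds.

Solodov's theorem now follows, with an explicit constant and without the assumptions $\eta_i\in(\theta,2/L-\theta)$ and $f\in C^1_L(D)$.

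**Theorem 2.2.** *Let $\{x^i\}$ be generated by IGA with $\eta_i\to\bar\eta>0$. Let $D$ be a bounded set containing the points $z^j$ of all passes and the segments $[x^i,x^{i+1}]$ (the latter is automatic if $D$ is convex). Suppose that $f_j\in C^1_L(D)$ and $\|\nabla f_j\|\le M$ on $D$ for $j=1,\dots,K$. Then some accumulation point $\bar x$ of $\{x^i\}$ satisfies*

$$\|\nabla f(\bar x)\|\le2K^2LM\,\bar\eta. \tag{2.3}$$

*If $\{f(x^i)\}$ converges, then (2.3) holds at every accumulation point.*

**Proof:** By Proposition 2.1, (2.1) holds with $g^i=g(x^i,\eta_i)$ and $B=K^2LM$. Theorem 2.1 gives (2.3) at every minimizer of $f$ over the set of accumulation points. That set is nonempty and compact, so a minimizer exists. If $\{f(x^i)\}$ converges, then $f$ is constant on the set, so all of its points are minimizers. $\square$

This completes the proof of the main result. The rest of the section shows that nothing is lost by making the condition on segments explicit.

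*Remark 2.2.* Suppose that the statement in [9] is read with an arbitrary bounded set $D$. If $C$ may depend on $\theta$, both assertions are immediate: since $\bar\eta\ge\theta$, every accumulation point satisfies

$$\|\nabla f(\bar x)\|\le KM\le(KM/\theta)\,\bar\eta.$$

The substance of the theorem is that $C$ stays bounded as $\bar\eta$, and with it $\theta$, tends to zero. This is what (2.3) provides. For arbitrary $D$ that stronger statement is false, even when $f$ and $D$ are fixed.

*Example 2.1.* Take $K=1$ and identify $\mathbb R^2$ with $\mathbb C$. For $k\ge3$ let

$$\omega_k:=\exp(2\pi\sqrt{-1}/4^k),\qquad s_k:=|1-\omega_k|\le2\pi4^{-k},\qquad D_k:=\{2^{-k}\omega_k^m:m\in\mathbb Z\}.$$

On $D:=\bigcup_kD_k$ define $v(p):=(1-\omega_k)p/s_k$ for $p\in D_k$. Then $\|v(p)\|=\|p\|$, and $v$ is an isometry on each $D_k$. For points on different circles, say with $\|p\|\ge2\|q\|$, we have

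$$\|v(p)-v(q)\|\le\|p\|+\|q\|\le3\|p-q\|.$$

So $v$ is $3$-Lipschitz on $D$.

Choose pairwise disjoint closed discs about the points $p\in D$, with radii $0<r_p\le\|p\|/2$. Let $\chi$ be a smooth function supported in the unit disc and equal to $1$ near $0$, and put

$$f(x):=\sum_{p\in D}\chi\Big(\frac{x-p}{r_p}\Big)\langle v(p),x-p\rangle.$$

Away from the origin the sum is locally finite, with $f(x)=O(\|x\|^2)$ and $\nabla f(x)=O(\|x\|)$. Hence $f$ is continuously differentiable on $\mathbb R^2$, and $\nabla f=v$ on $D$.

With the constant stepsize $s_k$, IGA maps $p\in D_k$ to $\omega_kp$ and so cycles through $D_k$. The hypotheses listed before (1.2) hold with $L=3$, $M=1$ and $\theta=s_k/2$. Yet every accumulation point satisfies $\|\nabla f(\bar x)\|/s_k\ge2^k/(2\pi)$, which is unbounded in $k$.

## 3. Concluding remarks

Both assertions of Solodov's theorem follow from one fact: an accumulation point with the least objective value is approximately stationary. The proof does not use the order in which the $f_j$ are processed, so that order may change arbitrarily from pass to pass.

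The argument is asymptotic, like the theorem it proves. The longer route through (1.3) also yields finite-time bounds and, for small stepsizes, a better numerical factor in $C$. We have not treated the side result [9, Theorem 2.3] on exact stationarity under a growth condition.
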